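# A Short Proof of Gradient Convergence for Smoothed Hybrid Optimal Control Problems with Differentiable Executions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Westenbroek, Xiong, Sastry and Ames smooth a hybrid optimal control problem with transversal, invertible resets by replacing each jump with passage through a thin strip. They state that the directional derivatives of the smoothed costs converge to those of the hybrid cost whenever no jump occurs at the final time. This paper gives a short, self-contained proof for every square-integrable input and direction along which the execution, including its accumulated running cost, is differentiable. The original paper regards this differentiability as automatic. It is not, and two scalar examples show that the printed statement is false without it. The condition is necessary for convergence in both directions $\pm\delta u$ for all horizons and terminal costs, and it holds whenever the jump times are Lebesgue points of the input. The proof guesses the variation inside the strip and verifies the guess by one integration by parts and Gronwall's inequality.

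## 1. INTRODUCTION

Derivative-based methods for hybrid optimal control must account for the way an input moves the jump times. One remedy is to glue the guard to its image under the reset (Simic et al. (2005)), insert a strip of width $\varepsilon$ along the seam (Burden et al. (2015)), and blend the two vector fields across the strip (Sotomayor and Teixeira (1996), Westenbroek et al. (2018)). The main result of Westenbroek et al. (2021), their Theorem 1, states that the directional derivatives of the resulting smooth costs tend to those of the hybrid cost as $\varepsilon\to0$. Its proof is deferred to a technical report, which we have not seen.

The rule by which a hybrid variation jumps, now expressed by the saltation matrix, is classical (Aizerman and Gantmakher (1958), Filippov (1988), Kong et al. (2024)). The closest predecessor of the convergence theorem is Stewart and Anitescu (2010), who recover this rule from the variational equation of a smoothed discontinuous system. Haberkorn and Trélat (2011) prove convergence of extremals for regularized hybrid problems under regularity assumptions at the crossings. For piecewise-smooth systems, Westenbroek et al. (2019) argue that the smoothed derivatives are Cauchy in $\varepsilon$, uniformly near the nominal input, and then exchange limits.

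Our proof uses no adjoint equation or saltation matrix, no estimate uniform over nearby inputs, and no explicit solution of the stiff variational equation. If $\eta^-$ and $\eta^+$ are the hybrid variations on the two sides of a jump, and the smooth field has weights $1-a$ and $a$, we simply check that the smooth variation stays close to

$$(1-a)\eta^-+a\eta^+.$$

This guess is suggested by the classical fact that an autonomous vector field solves its own variational equation. The preparatory Lemmas 1 and 2 are standard arguments, and identity (4) is the usual jump computation in integral form. The new step is Lemmas 3 and 4.

One correction to the original statement is unavoidable. Section 3.1 of Westenbroek et al. (2021) asserts that transversality makes the hybrid cost differentiable, for any horizon and costs, provided no jump occurs at the final time. For $L^2$ inputs this can fail, and the printed theorem then fails too. We prove the theorem under exactly the differentiability asserted there, and show in Section 4 that this hypothesis cannot be removed.

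*Preliminaries:* We write $D\mathcal L(u;\delta u)=\lim_{s\to0^+}(\mathcal L(u+s\delta u)-\mathcal L(u))/s$. A time $\tau$ is a Lebesgue point of $u$ if $\int_{\tau-r}^{\tau+r}|u-\bar u|=o(r)$ for some constant $\bar u$. Constants in $O(\cdot)$ may depend on $u$ and $\delta u$, but not on $s$, $\varepsilon$ or time.

## 2. HYBRID SYSTEMS AND THEIR RELAXATIONS

### 2.1 Hybrid Executions

The setting is that of Westenbroek et al. (2021). The state lies in a bounded $n$-manifold with boundary $D\subset\mathbb R^n$, and the input lies in a compact set $U\subset\mathbb R^m$. An *execution* starts at a fixed point $\xi_0$ and follows $\dot\xi=f(\xi,u)$. On reaching the guard $G$, an $(n-1)$-dimensional submanifold of $\partial D$, it jumps to $R(\xi)\in\partial D$. Executions are right-continuous.

**Assumption 1.** The field $f$ is smooth and Lipschitz, and its normal component on $\partial D$ never vanishes. It points outward on $G$ and inward on $R(G)$. The reset $R$ is a diffeomorphism onto $R(G)$, and $G\cap R(G)=\emptyset$.

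**Assumption 2.** Every $u\in L^2([0,T],U)$ has an execution on $[0,T]$. It has finitely many jumps, and at positive times it meets $\partial D$ only when it jumps.

Assumption 2 spells out the existence hypothesis of the original paper. It implies that $f$ points inward at $\xi_0$ if $\xi_0\in\partial D$. The original condition $x^u(T)\notin\Sigma$, where $\Sigma$ is the glued guard, says that $T$ is not a jump time.

### 2.2 Relaxed Dynamics in Coordinates

Near a point $g\in G$ and near $R(g)$, use boundary coordinates in which both points are the origin and $R$ is the identity. Let $p(x)$ be the last coordinate of a vector $x$, and let $e$ be the corresponding basis vector. The domain is $\{p\le0\}$ near $g$, where the field is called $f_1$, and $\{p\ge0\}$ near $R(g)$, where it is called $f_2$. In this chart executions are continuous.

The relaxation translates the second half-space by $\varepsilon e$ and fills the gap with a strip. Its vector field is

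$$F^\varepsilon(x,u)=(1-a)F_1(x,u)+aF_2(x,u),\qquad a=\alpha(p(x)/\varepsilon). \tag{1}$$

Here $\alpha:\mathbb R\to[0,1]$ is smooth, with $\alpha=0$ on $(-\infty,0]$ and $\alpha=1$ on $[1,\infty)$. The field $F_1$ extends $f_1$ from $\{p\le0\}$, and $F_2$ extends $f_2(x-\varepsilon e,u)$ from $\{p\ge\varepsilon\}$. Off the strip, $F^\varepsilon$ is just $f$.

The original paper leaves the extensions unspecified. We allow any that are bounded in $C^1$ uniformly in $\varepsilon$, as they are when $f_1$ and $f_2$ are extended once and for all. By compactness of $U$, there is then a constant $c>0$ such that $p(f_1),\ p(f_2),\ p(F^\varepsilon)\ge c$ on a fixed ball about the origin, for all small $\varepsilon$.

## 3. CONVERGENCE OF THE DERIVATIVES

### 3.1 The Control Problems

For $C^1$ functions $\ell_r$ and $\ell_f$, the hybrid cost is

$$\mathcal L(u)=\int_0^T\ell_r(\xi,u)\,dt+\ell_f(\xi(T)).$$

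The relaxed cost $\mathcal L^\varepsilon$ is evaluated along the solution of (1), with the costs blended across the strip in the same way as the field.

Append the accumulated running cost $z$ to the state, and let the reset leave it unchanged. The augmented fields are $C^1$ and still have the form (1). Off the strip, both costs equal $\Phi=z+\ell_f$ evaluated at the final state. *From now on, states include $z$.*

Fix $u\in L^2([0,T],U)$ whose execution $\xi$ jumps at $0<\tau_1<\dots<\tau_N<T$, and fix $\delta u\in L^2([0,T],\mathbb R^m)$. Since $u+s\delta u$ may leave $U$, the fields must be defined for all input values. We take them bounded in $C^1$ and uniformly transversal near the points where $\xi$ meets $\partial D$. To arrange this, replace $f(x,u)$ by $\psi(u)f(x,u)+(1-\psi(u))f(x,u_0)$, where $u_0\in U$ and $\psi$ is a cutoff equal to $1$ near $U$ and supported close to $U$. Treat $F_1$ and $F_2$ likewise. This changes nothing for inputs in $U$.

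Let $\xi_s$ be the execution for $u+s\delta u$, and let $x^\varepsilon$ be the relaxed trajectory for $u$. For fixed $\varepsilon$ the field (1) is $C^1$ with bounded derivatives. The relaxed trajectory therefore has a derivative $\eta^\varepsilon$ in the direction $\delta u$, given by the classical variational equation

$$\dot\eta^\varepsilon=\partial_xF^\varepsilon(x^\varepsilon,u)\eta^\varepsilon+\partial_uF^\varepsilon(x^\varepsilon,u)\delta u,\qquad \eta^\varepsilon(0)=0. \tag{2}$$

**Definition 1.** The execution is *differentiable along $\delta u$* if the two-sided limit $\eta(t)=\lim_{s\to0}(\xi_s(t)-\xi(t))/s$ exists at every $t\in[0,T]$ other than the jump times.

### 3.2 Between Jumps

We treat the two kinds of perturbation together. Let $y$ denote either $\xi_s$, with $\sigma=|s|$ and $\varepsilon=0$, or $x^\varepsilon$, with $\sigma=\varepsilon$.

**Lemma 1.** There is a constant $K$ such that, for small $\sigma$, the *windows* $I_j=[\tau_j-K\sigma,\tau_j+K\sigma]$ have the following properties.

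1. Outside the windows, $y$ evolves in $D$ under $f$, and $y-\xi=O(\sigma)$.
2. On $I_j$, in the chart centered at $\xi(\tau_j^-)$, we have $y=O(\sigma)$, and $p(y)$ increases from below $0$ to above $\varepsilon$.

*Proof.* Speeds are bounded. We can therefore fix $r>0$ so that the intervals $[\tau_j-r,\tau_j+r]$ are disjoint and lie in $(0,T)$, and so that a trajectory close to $\xi$ at time $\tau_j-r$ stays in the chart until $\tau_j+r$.

Outside these intervals, $\xi$ stays away from $\partial D$, except possibly near time $0$, when all trajectories move inward at a uniform rate. The two inputs differ by $O(\sigma)$ in $L^1$, so Gronwall's inequality propagates the bound $y-\xi=O(\sigma)$ there.

Inside such an interval, Gronwall's inequality for $f_1$ propagates the bound up to the first time $t_1$ at which either curve reaches $p=0$. Both curves then have $p=O(\sigma)$. Since $\dot p\ge c$, both have $p>\varepsilon$ at some time $t_2=t_1+O(\sigma)$. Thus $\tau_j\in[t_1,t_2]$, and both curves are $O(\sigma)$ on $[t_1,t_2]$. After $t_2$, the curves $y-\varepsilon e$ and $\xi$ follow $f_2$, and Gronwall's inequality applies again.

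Induct on $j$, and take $K$ large enough that each $[t_1,t_2]$ is interior to its window. ∎

The jump times divide $[0,T]$ into *arcs*, on which we consider the equation

$$\dot\eta=\partial_xf(\xi,u)\eta+\partial_uf(\xi,u)\delta u. \tag{3}$$

**Lemma 2.** Let $w$ be $(\xi_s-\xi)/s$ or $\eta^\varepsilon$, and let $\eta$ solve (3) on an arc. Suppose $w-\eta\to0$ at one time of the arc outside the windows, where this time may depend on $s$ or $\varepsilon$. Then $w-\eta\to0$ uniformly on the part of the arc outside the windows.

*Proof.* There, $w$ solves an equation of the form (3), with coefficients

$$\int_0^1\partial f\big(\xi+\lambda(\xi_s-\xi),\,u+\lambda s\delta u\big)\,d\lambda\qquad\text{or}\qquad\partial f(x^\varepsilon,u).$$

These are bounded, and by Lemma 1 they converge almost everywhere to those of (3). By dominated convergence, $w-\eta$ solves a linear equation with bounded coefficients and a forcing term that tends to zero in $L^1$. Apply Gronwall's inequality in both time directions. ∎

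In particular, the derivative $\eta$ of Definition 1, when it exists, solves (3) on each arc. It has one-sided limits $\eta^\pm$ at each jump, and $(\xi_s-\xi)/s$ tends to $\eta^\pm$ at the two ends of the window.

### 3.3 Across a Jump

Fix a jump time $\tau$ with window $[t_-,t_+]$, and work in its chart. At $t_\pm$, the change of coordinates multiplies $(\xi_s-\xi)/s$ and $\eta^\varepsilon$ by matrices that converge to its Jacobian at $\xi(\tau^\pm)$. Convergence may therefore be checked in either coordinate system. Put

$$f^-(t)=f_1(0,u(t)),\qquad f^+(t)=f_2(0,u(t)),\qquad J=f^+-f^-,\qquad v^\pm=p(f^\pm)\ge c.$$

These are bounded measurable functions of time.

Let $\Delta=\xi_s-\xi$, and let $\tau_s$ be the jump time of $\xi_s$ in the window. On the window, $\dot\xi_s$ equals $f^-$ before $\tau_s$ and $f^+$ afterwards, up to an error $O(|s|(1+|\delta u|))$ whose integral is $o(s)$. The same holds for $\xi$, with $\tau$ in place of $\tau_s$. Integrating, and using $p(\xi_s(\tau_s))=p(\xi(\tau))=0$, we obtain

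$$\Delta(t_+)-\Delta(t_-)=\int_{\tau_s}^\tau J+o(s),\qquad p(\Delta(t_\pm))=\int_{\tau_s}^\tau v^\pm+o(s). \tag{4}$$

The next lemma extracts all that we need from differentiability.

**Lemma 3.** Suppose the execution is differentiable along $\delta u$. Set $\gamma=\eta^+-\eta^-$ and

$$W^\pm=p(\eta^\pm)J-v^\pm\gamma.$$

Then $\int_\tau^tW^\pm=o(|t-\tau|)$ as $t\to\tau$.

*Proof.* By (4),

$$\int_{\tau_s}^\tau J=s\gamma+o(s),\qquad\int_{\tau_s}^\tau v^\pm=s\,p(\eta^\pm)+o(s).$$

Hence $\int_{\tau_s}^\tau W^\pm=o(s)$.

If $p(\eta^-)=0$, then $v^-\ge c$ forces $\tau_s-\tau=o(s)$. So $\gamma=0$ and $W^\pm=0$.

Otherwise, given $t$, define $s$ by $s\,p(\eta^-)=\int_t^\tau v^-$. Then $s=O(|t-\tau|)$ and $\int_{\tau_s}^tv^-=o(s)$, so $\tau_s-t=o(s)$. The claim follows because $W^\pm$ is bounded. ∎

**Lemma 4.** Suppose the execution is differentiable along $\delta u$. If $\eta^\varepsilon(t_-)\to\eta^-$, then $\eta^\varepsilon(t_+)\to\eta^+$.

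*Proof.* On the window, define

$$a=\alpha(p(x^\varepsilon)/\varepsilon),\qquad k=\varepsilon^{-1}\alpha'(p(x^\varepsilon)/\varepsilon),\qquad \nu=\eta^\varepsilon-(1-a)\eta^--a\eta^+.$$

By Lemma 1, $F_1(x^\varepsilon,u)=f^-+O(\varepsilon)$ and $F_2(x^\varepsilon,u)=f^++O(\varepsilon)$. Since $k=O(1/\varepsilon)$, equations (1) and (2) give

$$\dot\eta^\varepsilon=k\,p(\eta^\varepsilon)J+O(|\eta^\varepsilon|+|\delta u|),\qquad \dot a=k\big((1-a)v^-+av^+\big)+O(1).$$

Substituting in $\dot\nu=\dot\eta^\varepsilon-\dot a\gamma$ yields

$$\dot\nu=k\,p(\nu)J+k(1-a)W^-+kaW^++O(1+|\nu|+|\delta u|). \tag{5}$$

Each weight $\omega\in\{k(1-a),\,ka\}$ satisfies $\omega=O(\varepsilon^{-1})$ and $\dot\omega=O(\varepsilon^{-2})$. The window has length $2K\varepsilon$, and on it $V^\pm(t)=\int_\tau^tW^\pm$ is $o(\varepsilon)$ by Lemma 3. Therefore, uniformly in $t$,

$$\int_{t_-}^t\omega W^\pm=\big[\omega V^\pm\big]_{t_-}^t-\int_{t_-}^t\dot\omega V^\pm=o(1).$$

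The integral of $1+|\delta u|$ over the window also tends to zero, and so does $\nu(t_-)$, because $a(t_-)=0$. Integrating (5) gives

$$|\nu(t)|\le o(1)+\frac C\varepsilon\int_{t_-}^t|\nu|.$$

Gronwall's inequality now gives $|\nu(t_+)|\le o(1)\exp(2KC)$. Since $a(t_+)=1$, this is the claim. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, with the relaxation of Section 2.2 and the conventions of Section 3.1. Let $u\in L^2([0,T],U)$ have no jump at time $T$, and let $\delta u\in L^2([0,T],\mathbb R^m)$. If the execution is differentiable along $\delta u$, then

$$\lim_{\varepsilon\to0^+}D\mathcal L^\varepsilon(u;\delta u)=D\mathcal L(u;\delta u). \tag{6}$$

*Proof.* Start from $\eta^\varepsilon(0)=\eta(0)=0$ and apply Lemmas 2 and 4 alternately. This gives $\eta^\varepsilon(T)\to\eta(T)$. By Lemma 1, $x^\varepsilon(T)$ lies off the strip and tends to $\xi(T)$. Hence

$$D\mathcal L^\varepsilon(u;\delta u)=D\Phi(x^\varepsilon(T))\,\eta^\varepsilon(T)\longrightarrow D\Phi(\xi(T))\,\eta(T)=D\mathcal L(u;\delta u).\qquad∎$$

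## 4. APPLICATIONS AND COUNTEREXAMPLES

The proof is now complete. This section determines the scope of the differentiability hypothesis, keeping the other hypotheses of Theorem 1 in force.

### 4.1 Inputs Covered by the Theorem

**Proposition 1.** Suppose that at each jump there is a vector $q$ with

$$\int_\tau^t(J-v^-q)=o(|t-\tau|).$$

Then the execution is differentiable along every $\delta u$, so (6) holds for every $\delta u$. The condition holds if each jump time is a Lebesgue point of $u$, and in particular if $u$ is continuous at the jump times. It also holds whenever $J/v^-$ does not depend on the input value.

*Proof.* Since $|\tau_s-\tau|\le K|s|$, identity (4) gives

$$\Delta(t_+)=\Delta(t_-)+p(\Delta(t_-))\,q+o(s).$$

Convergence of $\Delta/s$ therefore passes across each window. By Lemma 2 it passes along each arc, starting from $\Delta(0)=0$.

At a Lebesgue point, take $q$ to be $J/v^-$ evaluated at $\bar u$, and use the Lipschitz continuity of $f_1$ and $f_2$. In the last case, take $q=J/v^-$. ∎

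**Proposition 2.** Suppose (6) holds in both directions $\pm\delta u$, for every $C^1$ terminal cost and every horizon in $(0,T]$ that is not a jump time. Then the execution is differentiable along $\delta u$.

*Proof.* The derivative $D\mathcal L^\varepsilon(u;\cdot)$ is linear, so (6) makes the two one-sided derivatives of $s\mapsto\mathcal L(u+s\delta u)$ at $0$ agree. Taking $\ell_f=0$ shows that $z$ is differentiable at each such horizon. Taking $\ell_f$ to be each coordinate function then does the same for the rest of the state. ∎

### 4.2 Two Scalar Counterexamples

Let $D=[0,4]$, $G=\{4\}$, $R(4)=0$, $U=[1/2,3]$, $\xi_0=3$ and $T=3/2$. Choose a smooth $\chi:D\to[0,1]$ that vanishes on $[0,1]$ and equals $1$ on $[2,4]$, and set

$$f(x,u)=1-\chi(x)+\chi(x)u.$$

Assumptions 1 and 2 hold, and we take $F_1=u$ and $F_2=1$.

In both examples $u=1$ on $[0,1]$, so the only jump is at $t=1$, and $\xi(T)=1/2$. Let $\delta u=2$ on $[0,1/2]$ and $\delta u=0$ afterwards. Write $x$ for the scalar relaxed state and $h$ for its variation. Then $h(1)=1$, and for $t>1$,

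$$\dot x=(1-a)u+a,\qquad \dot h=k(1-u)h,\qquad \dot a=k\dot x.$$

In particular, $h/\dot x$ is constant on any interval after time $1$ on which $u$ is constant.

**Example 1 (the printed statement fails).** Let $\ell_r=0$ and $\ell_f(x)=x$, and let $u=2$ for $t>1$. For small $s>0$, the perturbed execution jumps at time $1-s$ and has cost $1/2+s$. Thus $D\mathcal L(u;\delta u)=1$. Across the strip, $\dot x$ falls from $2$ to $1$, so $h$ falls from $1$ to $1/2$. Hence $D\mathcal L^\varepsilon(u;\delta u)=1/2$ for all small $\varepsilon$.

**Example 2 (a differentiable cost is not enough).** Let $\ell_f=0$ and $\ell_r=\chi(x)u$. Whenever the jump occurs near time $1$, the cost is the distance traveled before the jump, which is $1$. So $\mathcal L$ is locally constant and $D\mathcal L(u;\delta u)=0$. The relaxed running cost is $(1-a)u$, which gives

$$D\mathcal L^\varepsilon(u;\delta u)=1-\int_1^T kuh\,dt.$$

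On an interval where $u$ is constant, the integral equals $u\,h/\dot x$ times the increment of $a$.

Choose $\beta\in(0,1)$ with $\alpha(\beta)=1/2$, and put $\varepsilon_j=1/j!$. Let $u=2$ on the intervals $[1+\beta\varepsilon_j,\,1+\varepsilon_j]$ for $j\ge2$, and let $u=1$ elsewhere. Take $\varepsilon=\varepsilon_j$ with $j$ large. The passage through the strip has three stages.

1. The interval $[1,1+\varepsilon_{j+1}]$ has length $o(\varepsilon)$. It changes $a$, $h$ and the integral by $o(1)$.
2. Until time $1+\beta\varepsilon$ we have $u=\dot x=1$ and $h=1+o(1)$, and $a$ reaches $1/2+o(1)$. This stage contributes $1/2+o(1)$.
3. Then $u=2$ until the trajectory leaves the strip, which happens by time $1+\varepsilon$. Here $h/\dot x=2/3+o(1)$, so this stage contributes $2\cdot\frac23\cdot\frac12+o(1)$.

Therefore $D\mathcal L^{\varepsilon_j}(u;\delta u)\to-1/6$, although the hybrid cost is constant near $u$.

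## 5. DISCUSSION

The convergence theorem reduces to identity (5). Its first term is harmless because a coefficient of size $1/\varepsilon$ acts only for a time of order $\varepsilon$. Its two forcing terms average to zero because the hybrid execution is differentiable. Neither observation requires continuity of the input or monotonicity of $\alpha$.

Theorem 1 gives no rate of convergence, and it does not cover grazing contacts or simultaneous jumps. Example 1 also has a practical consequence: when a piecewise constant input switches exactly at an impact, the smoothed derivative may differ from the hybrid one by a fixed amount, however thin the strip.
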